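# HOW MANY CONSTRAINTS MUST AN OUTER APPROXIMATIONS ALGORITHM KEEP?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the worst case number of constraints that an outer approximations scheme must store to find an ε-feasible point of a nonconvex program. There are $n\ge3$ variables and a functional constraint with bounded second derivatives in a $\nu$-dimensional parameter. New constraints are obtained only by maximizing the violation at solutions of subproblems, with an arbitrarily small tolerance. Let $N=\varepsilon^{-\nu/2}$. The answer is $\Theta(N)$ if the solutions are global minimizers, $\Theta(N/\log N)$ if they are local minimizers, and exactly $n$ if they are F. John points. The lower bounds hold for every dropping rule and every choice of solutions. The last two upper bounds assert the existence of a good sequence of choices, and they allow a constraint to be stored without being imposed.

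## 1. Introduction

Outer approximations algorithms solve problems of the form

$$P:\ \min\{f(z)\mid z\in X;\ \phi(z,\omega)\le0,\ \omega\in\Omega\},\qquad X=\{z\in\mathbb R^n\mid g^j(z)\le0,\ j=1,\dots,p\}. \tag{1}$$

They impose finitely many of the constraints, solve the resulting subproblem, add a most violated constraint, and drop some old ones. Mayne, Polak and Trahan [Ref. 1] gave a dropping rule which remains valid when only stationary points of the subproblems can be computed. Their subproblems stayed small in experiments, but they noted that theory could not predict this. We ask how much the best conceivable rule can achieve.

Other dropping rules are due to Topkis [Ref. 2], Eaves and Zangwill [Ref. 3], and Gonzaga and Polak [Ref. 4]. Under convexity, Helly's theorem explains why few constraints suffice [Ref. 5]. Without convexity, the general estimates known to us are packing bounds for the method of Blankenship and Falk [Ref. 6], which drops nothing; see [Refs. 7, 8], and [Ref. 9] for discretization errors. Bigi and Tomassini [Ref. 10] drop inactive constraints after replacing the subproblems by proximal ones, a modification which we do not treat. The memory lower bounds of [Ref. 11] concern bits and queries in high dimensional convex problems. We know of no earlier sharp bound which covers all dropping rules and all choices of local minimizers.

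The answer turns out to depend on what it means to solve a subproblem. With global minimizers, an elementary example shows that dropping saves at most a constant factor. The other two cases are our main results.

(i) With local minimizers, an algorithm may remain in one basin, restart elsewhere, or regenerate a constraint that it has dropped. In the worst case, all of this saves exactly a logarithmic factor. The reason is that constraint dropping can encode the pebble game on any acyclic graph of in-degree two, already in three variables.

(ii) If saddle points may also be selected, and stored constraints may be left out of a subproblem, then $n$ stored constraints always suffice. For a feasible smooth program with finitely many constraints and compact $X$, they suffice to reach a *global* minimizer.

Result (i) uses the pebbling theorems of [Refs. 12, 13]. Embedding a discrete problem in the valleys of a smooth function is a familiar device; see [Ref. 14]. Result (ii) uses the Morse theory of nonlinear programs [Ref. 15], in the piecewise linear form of descending links [Ref. 16]. Its proof was suggested by the correspondence between pebbling and algebraic certificates in [Ref. 17].

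## 2. The Algorithm and Its Memory

We use the following hypotheses.

**Assumption 2.1:** The functions $f$ and $g^j$ are continuously differentiable, and $\phi$ and $\nabla_z\phi$ are continuous. The sets $X$ and $\Omega$ are compact, and $P$ is feasible. □

**Assumption 2.2:** $\Omega=[0,1]^\nu$, and for each $z\in X$ the function $\phi(z,\cdot)$ is $C^2$, with Hessian of norm at most 1. □

Let $\psi(z)=\max_{\omega\in\Omega}\phi(z,\omega)$. For a finite set $B\subset\Omega$ and $r\in\mathbb R^B$, let

$$P(B,r):\ \min\{f(z)\mid z\in X;\ \phi(z,\omega)\le r_\omega,\ \omega\in B\}. \tag{2}$$

A feasible point of (2) is an *F. John point* if zero lies in the convex hull of $\nabla f$ and the gradients of the active constraints. Fix a tolerance $\rho$, and fix one meaning of "solution": global minimizer, local minimizer, or F. John point.

**Algorithm Model**

*Step 0:* Set $S_0=\emptyset$ and $i=0$.

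*Step 1:* Choose $B_i\subset S_i$, $r\in[0,\rho]^{B_i}$, and a solution $z_i$ of $P(B_i,r)$.

*Step 2:* Choose $\omega_i\in\Omega$ with $\phi(z_i,\omega_i)\ge\psi(z_i)-\rho$.

*Step 3:* Choose $S_{i+1}\subset S_i\cup\{\omega_i\}$, increase $i$ by one, and go to Step 1. □

A run *succeeds* at the first $i$ with $\psi(z_i)\le\varepsilon$. Its *memory* is the largest size of the sets $S_i$ used. The choices may depend on complete knowledge of $P$. The Master Algorithm of [Ref. 1] has this structure, with $B_i=S_i$, approximate F. John points, and a particular rule in Step 3.

Fix $n$ and $\nu$. Take the least memory of a successful run, and then its supremum over $\rho>0$ and over all problems satisfying Assumptions 2.1 and 2.2. We denote the result by $m_{\rm glob}(\varepsilon)$, $m_{\rm loc}(\varepsilon)$ or $m_{\rm FJ}(\varepsilon)$, according to the meaning of "solution". Throughout, $\varepsilon$ is small, $N=\varepsilon^{-\nu/2}$, and implied constants depend only on $n$ and $\nu$.

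We begin with the usual packing estimate.

**Proposition 2.1:** Let Assumptions 2.1 and 2.2 hold and let $\rho\le\varepsilon/2$. A run which uses exact maximizers in Step 2, drops nothing, and takes $B_i=S_i$ succeeds within $O(N)$ iterations.

*Proof:* Let $i<j$ precede success, and let $\omega_i,\omega_j$ lie in the relative interior of the same face of $\Omega$. The derivative of $\phi(z_j,\cdot)$ along that face vanishes at $\omega_j$. Hence

$$\varepsilon/2<\phi(z_j,\omega_j)-\phi(z_j,\omega_i)\le\tfrac12\|\omega_i-\omega_j\|^2.$$

Each of the $3^\nu$ faces therefore receives $O(N)$ points. □

The next proposition lets us build examples from finite families of constraints.

**Proposition 2.2:** There is a $c_\nu>0$ with the following property. Let $q\le c_\nu N$, and let $\phi_0,\dots,\phi_q$ be $C^1$ functions with $\phi_0\le0$ and $|\phi_v-\phi_0|\le1$ on $X$. Then there is a $\phi$, as smooth as Assumption 2.1 requires and satisfying Assumption 2.2, such that:

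(i) $\psi=4\varepsilon\max_{0\le v\le q}\phi_v$ on $X$.

(ii) Suppose that $\rho\le\varepsilon<\psi(z)$, $z\in X$, and $\phi(z,\omega)\ge\psi(z)-\rho$. Then for some $v\ge1$, called the *label* of $\omega$, we have $4\varepsilon\phi_v(z)\ge\psi(z)-\rho$, and $4\varepsilon\phi_v-\phi(\cdot,\omega)$ is a constant in $[0,\rho]$.

*Proof:* Let $\chi:\mathbb R^\nu\to[0,1]$ be smooth, supported in the open unit ball, and equal to 1 on the ball of radius $1/2$. Put $\delta=C\sqrt\varepsilon$. For a suitable $c_\nu$, the interior of $\Omega$ contains $q$ disjoint closed balls of radius $\delta$, with centers $\bar\omega_v$. With $\zeta_v=(\omega-\bar\omega_v)/\delta$, define

$$\phi(z,\omega)=4\varepsilon\Big[\phi_0(z)+\sum_{v=1}^q\chi(\zeta_v)\big(\phi_v(z)-\phi_0(z)-\|\zeta_v\|^2\big)\Big]. \tag{3}$$

The Hessian bound holds if $C=C(\nu)$ is large, and (i) is immediate.

In (ii) we have $\phi(z,\omega)>0$, so one term of the sum is positive. For that term,

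$$\psi(z)-\rho\le\phi(z,\omega)\le4\varepsilon(\phi_v(z)-\|\zeta_v\|^2)\le\psi(z)-4\varepsilon\|\zeta_v\|^2.$$

Thus $4\varepsilon\|\zeta_v\|^2\le\rho\le\varepsilon$, and so $\chi(\zeta_v)=1$. □

An example extends to larger $n$ by adding idle variables in $[0,1]$.

**Lemma 2.1:** If $n\ge2$, then $m_{\rm glob}(\varepsilon)=\Theta(N)$.

*Proof:* Proposition 2.1 gives the upper bound. For the lower bound, let $q=\lfloor c_\nu N\rfloor$, $z=(x,t)\in X=[1,q]\times[0,2]$ and $f=t+\sin^2\pi x$. Let $w_v:\mathbb R\to[0,1]$ be smooth, equal to 1 at $v$, and zero at the other integers. Apply Proposition 2.2 to $\phi_0=-t$ and $\phi_v=w_v(x)-t$, with $\rho\le\varepsilon$.

If some label is missing from $B_i$, the subproblem has value zero. Each minimizer is then a point $(v,0)$ with $v$ missing, and there $\psi=4\varepsilon$. Success therefore requires all $q$ labels. □

We turn to local minimizers. In the *pebble game* on a directed acyclic graph, there are initially no pebbles. A pebble may be placed on a vertex when all its immediate predecessors carry pebbles, and it may be removed at any time. We use two published results.

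- **[Ref. 12]** For each $d$ there is a $C_d$ such that, in a graph with $q\ge2$ vertices and in-degree at most $d$, any vertex can be pebbled with at most $C_dq/\log q$ pebbles present at once.
- **[Ref. 13]** There is a $c>0$ such that, for all large $q$, some graph with at most $q$ vertices and in-degree at most two has a vertex requiring at least $cq/\log q$ pebbles.

In the second result we may assume that every in-degree is zero or two. It suffices to join one new source to all vertices of in-degree one.

The following proposition, proved in Appendix A, realizes the game by smooth functions.

**Proposition 2.3:** Let $G$ be an acyclic graph on $\{1,\dots,q\}$ with all in-degrees zero or two, in which $q$ is not a source. There are $C^\infty$ functions $h_0,\dots,h_q$ on $\mathbb R^2$, all equal to $\|x\|^2$ outside a compact subset of the open unit disc, disjoint compact subsets $U_1,\dots,U_q,\{x^*\}$ of that disc, and numbers $M>4\rho_0>0$, such that:

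(i) $|h_v-h_0|\le M$ everywhere. On $U_v$ we have $\nabla h_v\ne0$ and $h_v>h_j+M/2$ for all $j\ne v$.

(ii) $x^*$ is a nondegenerate local minimizer of $h_q$, and $h_q(x^*)>h_j(x^*)+\rho_0$ for $j\neq q$.

(iii) Let $\emptyset\ne S\subset\{0,\dots,q\}$ and $r\in[0,\rho_0]^S$, and let $x$ be a local minimizer of $\max_{j\in S}(h_j-r_j)$. Then either $x=x^*$ and $q\in S$, or $x\in U_v$ for some $v\notin S$ whose immediate predecessors all belong to $S$. □

**Lemma 2.2:** If $n\ge3$, then $m_{\rm loc}(\varepsilon)=\Theta(N/\log N)$.

*Proof: Lower bound.* Take a graph with $q\le c_\nu N$ vertices in which vertex $q$ requires at least a constant times $N/\log N$ pebbles. With the functions of Proposition 2.3, put

$$X=\{(x,t)\mid\|x\|^2\le4,\ 0\le t\le2\},\qquad f=t+\frac{h_0(x)}M,\qquad \phi_v=\frac{h_v(x)-h_0(x)}M-t. \tag{4}$$

Apply Proposition 2.2, and take $\rho\le\varepsilon\rho_0/M$.

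Consider a successful run, up to the iteration at which it succeeds. All stored constraints have labels. Let $S$ consist of 0 and the labels of $B_i$. At a local minimizer $z_i=(x,t)$, the coordinate $t$ has its least feasible value. Hence $x$ is a local minimizer, on the disc $\|x\|\le2$, of a function $\max_{j\in S}(h_j-r_j)$ with $0\le r_j\le\rho_0$. It does not lie on the boundary circle, near which this function is $\|x\|^2$ plus a constant.

Suppose that $q\notin S$. Then $x\in U_v$ for some $v\notin S$ whose immediate predecessors are in $S$. At $z_i$ we have $\phi_v>\phi_j+1/2$ for all $j\ne v$. Since $t$ is minimal, $\phi_j\ge0$ for some $j\in S$. Consequently $\psi(z_i)>2\varepsilon$, and $\omega_i$ has label $v$.

The run must therefore generate label $q$ before it succeeds. Until then, placing pebbles on the labels of the stored constraints gives a legal play of the pebble game. A run of memory $m$ uses at most $m+1$ pebbles, which proves the lower bound.

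*Upper bound.* We may assume that $0<\rho\le\varepsilon/2$. First perform the run of Proposition 2.1 with global minimizers, choosing $r$ at each iteration as follows. Any $n+1$ constraints define a $C^1$ map $\mathbb R^n\to\mathbb R^{n+1}$, whose image has measure zero. We can thus choose $r\in[0,\rho]^{S_i}$ so that at most $n$ of the constraints $\phi(z,\omega)\le r_\omega$ are active at any point.

Let $A_i\subset S_i$ be the set active at $z_i$. Deleting inactive constraints does not change the feasible set near $z_i$. So $z_i$ is a local minimizer of $P(A_i,r|_{A_i})$.

Suppose that this run succeeds at iteration $I=O(N)$. Form a graph on $\{0,\dots,I\}$ with an arc from $j$ to $i$ whenever $j<i$ and $\omega_j\in A_i$. The points $\omega_0,\dots,\omega_{I-1}$ are distinct, so the in-degree is at most $n$. Pebble vertex $I$ with $O(N/\log N)$ pebbles.

Now perform a second run. Whenever a pebble is placed on $i$, impose $A_i$ with its former right hand sides, select $z_i$, and store $\omega_i$. Whenever a pebble is removed, drop the corresponding constraint. This run reaches $z_I$ with the required memory. □

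For F. John points we need a combinatorial statement. Let $K$ be a finite simplicial complex of dimension at most $n$, with totally ordered vertices. Let $W$ be a finite set, and assign a set $V(y)\subset W$ to each vertex $y$. In the application, $V(y)$ is the set of constraints violated at $y$. For a simplex $\sigma$, put $V(\sigma)=\bigcup_{y\in\sigma}V(y)$. For $T\subset W\setminus V(y)$, define the descending link

$$L(y,T)=\{\tau\mid\tau\cup\{y\}\in K,\ \text{all vertices of }\tau\text{ precede }y,\ V(\tau)\cap T=\emptyset\}.$$

We call a complex *acyclic* if its reduced homology modulo 2 vanishes. The complex $\{\emptyset\}$ is not acyclic.

Let $\Delta$ be a nonempty family of subsets of $W$, closed under taking subsets. Call $w\in W$ an *apex for* $T$ if

$$T\subset S\in\Delta,\ |S|\le n\quad\Longrightarrow\quad S\cup\{w\}\in\Delta. \tag{5}$$

**Proposition 2.4:** Suppose that $V(y_0)=\emptyset$ for some vertex $y_0$. Then there are a vertex $y$ and a set $T\in\Delta$, with $|T|\le n$ and $T\cap V(y)=\emptyset$, such that $L(y,T)$ is not acyclic and $V(y)$ contains no apex for $T$.

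*Proof:* Work modulo 2. Take as a basis the pairs $(\sigma,S)$ with $\emptyset\ne\sigma\in K$, $S\in\Delta$ and $S\subset V(\sigma)$. Give such a pair the degree $\dim\sigma-|S|$, and set

$$\partial(\sigma,S)=\sum_{y\in\sigma}(\sigma\setminus\{y\},S)+\sum_{u\in W\setminus S}(\sigma,S\cup\{u\}), \tag{6}$$

omitting terms which are not basis elements. This is a chain complex: it is the tensor product of the chains of $K$ and the augmented cochains of $\Delta$, modulo the subcomplex spanned by the pairs with $S\not\subset V(\sigma)$.

The pair $(\{y_0\},\emptyset)$ is a cycle. The functional which adds the coefficients of all pairs $(\{y\},\emptyset)$ vanishes on boundaries and equals 1 on this cycle. Hence $H_0\ne0$.

Filter the complex by the largest vertex $y$ of $\sigma$, and then by $T=S\setminus V(y)$. The operator (6) cannot increase $y$, and for fixed $y$ it cannot decrease $T$. Some graded piece must therefore have nonzero $H_0$. The piece belonging to $(y,T)$ is $A\otimes E$, where

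- $A$ is the chain complex spanned by the simplices $\sigma$ with largest vertex $y$ and $T\subset V(\sigma)$, graded by $\dim\sigma$;
- $E$ is the cochain complex spanned by the sets $S\in\Delta$ with $S\setminus V(y)=T$, graded by $|S|$.

By the Künneth formula, $H_k(A)\ne0$ and $H^k(E)\ne0$ for some $0\le k\le n$. In particular, $T\in\Delta$ and $|T|\le n$.

Suppose that $w\in V(y)$ were an apex for $T$. Define $\eta S=S\setminus\{w\}$ if $w\in S$, and $\eta S=0$ otherwise. Let $d$ be the differential of $E$. We claim that $(d\eta+\eta d)S=S$ whenever $|S|\le n$. If $w\notin S$, this holds because $S\cup\{w\}\in\Delta$. If $w\in S$, the other terms cancel in pairs: for $u\notin S$, (5) shows that $(S\setminus\{w\})\cup\{u\}\in\Delta$ exactly when $S\cup\{u\}\in\Delta$. The claim contradicts $H^k(E)\ne0$. So $V(y)$ contains no apex for $T$, and hence none for any subset of $T$.

It remains to show that $L(y,T')$ fails to be acyclic for some $T'\subset T$. For disjoint $T_1,T_2\subset T$, let $A(T_1,T_2)$ be the augmented chain complex of $L(y,T_2)$, modulo the simplices $\tau$ with $T_1\not\subset V(\tau)$. For $u\in T\setminus(T_1\cup T_2)$, there is an exact sequence

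$$0\to A(T_1,T_2\cup\{u\})\to A(T_1,T_2)\to A(T_1\cup\{u\},T_2)\to0.$$

If every $L(y,T')$ were acyclic, induction on $|T_1|$ would show that $A(T,\emptyset)$ has no homology. Up to a shift of degree this complex is $A$, a contradiction. □

**Proposition 2.5:** Let Assumption 2.1 hold and let $W\subset\Omega$ be finite and nonempty. For each $z$, fix a maximizer $w(z)$ of $\phi(z,\cdot)$ over $W$. Consider runs with F. John points, $r=0$, and $\omega_i=w(z_i)$. Some such run with all $|S_i|\le n$ reaches a global minimizer of $P(W,0)$.

*Proof:* Let $\Delta_n$ consist of the sets $S_i$ which occur in such runs with all $|S_i|\le n$. Let $\Delta$ consist of all subsets of the sets $S\cup\{w(z)\}$, where $S\in\Delta_n$ and $z$ is an F. John point of $P(B,0)$ for some $B\subset S$. By Step 3, every member of $\Delta$ with at most $n$ elements belongs to $\Delta_n$. It follows that

$$z\text{ is an F. John point of }P(T,0)\quad\Longrightarrow\quad w(z)\text{ is an apex for }T. \tag{7}$$

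Let $z^*$ be a global minimizer of $P(W,0)$.

*(a) Approximation.* Take a cube containing $X$ in its interior, and its standard triangulations with mesh tending to zero. For each of $f$, the $g^j$, and the $\phi_u=\phi(\cdot,u)$, $u\in W$, take the piecewise linear interpolant, denoted by a tilde. Values and gradients converge uniformly. Subtract from each constraint interpolant a constant tending to zero, so that it lies below the original function.

Subdivide the triangulation so that each constraint interpolant has constant weak sign on each simplex. Then perturb the vertex values of $\tilde f$ to make them distinct, by so little that values and gradients still converge.

Let $K$ be the full subcomplex on the vertices with all $\tilde g^j\le0$ and $\tilde f\le\tilde f(z^*)$. Order its vertices by $\tilde f$, and put $V(y)=\{u\mid\tilde\phi_u(y)>0\}$. All constraint interpolants are nonpositive on the smallest simplex containing $z^*$. Its lowest vertex $y_0$ therefore belongs to $K$ and has $V(y_0)=\emptyset$.

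Proposition 2.4 supplies a pair $(y,T)$ for each mesh. Along a subsequence, $T$ is constant and $y\to z$. Then $T\in\Delta_n$, the point $z$ is feasible for $P(T,0)$, and $f(z)\le f(z^*)$.

*(b) The limit is an F. John point of $P(T,0)$.* Suppose not. Then some $d^*$ has negative inner product with $\nabla f(z)$ and with all active constraint gradients. For a fine mesh, $y$ is interior to the cube, and each constraint $F$ of $P(T,0)$ with $\tilde F(y)=0$ is active at $z$. On every simplex containing $y$, the function $\tilde f$ and all these $\tilde F$ then decrease strictly along $d^*$. Consider the cone, defined by directional derivatives,

$$C=\{d\mid\tilde f'(y;d)<0,\ \text{and }\tilde F'(y;d)\le0\text{ for all these }F\}.$$

It is star-shaped about $d^*$, and hence contractible.

Let $L'$ be the part of the link of $y$ in the triangulated cube on which the interpolated constraints of $P(T,0)$ hold. By the sign condition, $L'$ is a subcomplex, and a constraint with $\tilde F(y)<0$ holds on the whole link. Thus $C$ is homeomorphic to the product of $(0,\infty)$ and $L'\cap\{\tilde f<\tilde f(y)\}$. The latter set deformation retracts, linearly in each simplex, onto the subcomplex spanned by the vertices of $L'$ below $y$. This subcomplex is $L(y,T)$. So $L(y,T)$ is acyclic, contrary to its choice.

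*(c) The limit is feasible for $P(W,0)$.* Otherwise $\phi(z,w(z))>0$, so $w(z)\in V(y)$ for fine meshes. By (7), $w(z)$ is an apex for $T$, again contrary to the choice of $(y,T)$.

Thus $z$ is a global minimizer of $P(W,0)$. A run which reaches $T$ can select it. □

**Lemma 2.3:** For every $n\ge1$, $m_{\rm FJ}(\varepsilon)=n$.

*Proof:* By uniform continuity, some finite $W$ satisfies $\max_W\phi(z,\cdot)\ge\psi(z)-\min\{\rho,\varepsilon\}$ on $X$. Proposition 2.5 then gives a successful run of memory at most $n$.

Conversely, take $X=[0,1]^n$, $f=\sum_vz^v$, $\phi_0=-1/2$ and $\phi_v=1/2-z^v$ in Proposition 2.2, with $\rho\le\varepsilon$. The subproblems are strictly feasible linear programs, so their F. John points are optimal. If label $v$ is missing, then $z_i^v=0$ and $\psi(z_i)\ge2\varepsilon$. □

Lemmas 2.1–2.3 together give our main result.

**Theorem 2.1:** Fix $n\ge3$ and $\nu\ge1$. For the Algorithm Model, over the problems satisfying Assumptions 2.1 and 2.2, and for small $\varepsilon$,

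$$m_{\rm glob}(\varepsilon)=\Theta(\varepsilon^{-\nu/2}),\qquad m_{\rm loc}(\varepsilon)=\Theta\!\left(\frac{\varepsilon^{-\nu/2}}{\log(1/\varepsilon)}\right),\qquad m_{\rm FJ}(\varepsilon)=n.\qquad\square$$

## Appendix A

### AI. Proof of Proposition 2.3

We build a narrow valley along a planar tree. A hollow forms at a fork only when both branches below it have been filled.

*The tree.* Unfold $G$ into a finite binary tree. The root has label $q$, and the children of a node labelled $v$ carry the labels of the immediate predecessors of $v$. Let $L$ be the greatest depth, and give each node the level $\ell=L-\text{depth}$. Join the root by one further edge to a new point, the terminal.

Draw the resulting tree $\Gamma$ in the plane with straight edges. At each fork, the two child edges leave in opposite directions, perpendicular to the parent edge. Rapidly decreasing lengths prevent crossings. At each node use Cartesian coordinates $(a,b)$ in which the parent edge is the positive $b$-axis. At the terminal, let its only edge be the positive $b$-axis.

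*The walls.* Let $\lambda$ be smooth, zero on $(-\infty,0]$, with $\lambda'>0$ on $(0,\infty)$. Set

$$D=b^2\big(a^2+\lambda(-b)\big)\ \text{ near forks},\qquad D=a^2+\lambda(-b)\ \text{ near leaves and the terminal}.$$

Along an open edge, let $\tau$ be arc length and $s$ the signed distance from the edge. Near both ends, $D=s^2\gamma$ with $\gamma$ smooth and positive. Extend $\gamma$ along the edge, keeping it positive and equal to 1 near the midpoint. On a small neighborhood of $\Gamma$, the function $D\ge0$ vanishes exactly on $\Gamma$ and has no other critical points.

*The floors.* Put $H=6L+6$. We define functions $k_0,\dots,k_q$ near $\Gamma$. Near a node of level $\ell$ and label $v$, set

$$k_v=H-\ell-b+a^2.$$

If the node has children, with labels $u$ on the side $a<0$ and $u'$ on the side $a>0$, set

$$k_u=2\ell+1-a+b^2,\qquad k_{u'}=2\ell+1+a+b^2.$$

For all other $j$, set $k_j=2\ell-a^2+b^2$. Near the terminal, set

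$$k_q=2L+3+a^2+b^2,\qquad k_j=2L+2-b+a^2\quad(j\ne q).$$

Consider an edge directed from a child with label $u$ to a parent with label $v$ and level $\ell$. The prescribed end values and slopes allow smooth extensions along the open edge with the following properties.

(a) $k_u$ has negative derivative. It falls from $H-\ell+1$ to $2\ell+1$, and equals $H-\ell+3/4$ at the midpoint.

(b) $k_v$ has positive derivative before the midpoint and negative derivative after it. At the midpoint it has a nondegenerate maximum $H-\ell+1/2$, and it ends at $H-\ell$.

(c) Every other $k_j$ has positive derivative. It starts at a value at most $2\ell-1$ and ends at $2\ell$ or $2\ell+1$.

On the edge from the root to the terminal, let $k_q$ have negative derivative and all other $k_j$ positive derivative.

Extend the $k_j$ to a neighborhood of $\Gamma$ by a partition of unity, keeping the formulas at the nodes and the terminal. Near each midpoint, let them depend on $\tau$ alone. Shrink the neighborhood so that their values lie in $[-1,H+1]$. Then $|k_v-k_0|\le6L+8$. At a node labelled $v$, the function $k_v$ exceeds all the others by at least $3L+5$, which is more than half of this bound. Let $U_v$ be the union of small closed squares about these nodes, and let $x^*$ be the terminal.

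*Local minimizers near the tree.* For $\Lambda>0$ and small $r\ge0$, consider

$$F=\Lambda D+\max_{j\in S}(k_j-r_j).$$

We show that every point of $\Gamma$ has a neighborhood in which $F$ has only the local minimizers allowed by (iii). The neighborhood and the bound on $r$ do not depend on $\Lambda$.

*Case 1: a node with label $v\in S$.* Only $k_v$ attains the maximum. The equation $\partial_aF=0$ forces $a=0$, and there $\partial_bF\le-1$. So there is no critical point. This also gives the gradient condition in (i).

*Case 2: a node with label $v\notin S$.* Local minimizers are allowed if the node is a leaf, or if both child labels are in $S$. Otherwise, $F$ is strictly increasing in $|b|$ on each side of $b=0$, so a local minimizer has $b=0$. On that line, $F$ is $\pm a$ or $-a^2$, plus a constant. None of these has a local minimizer.

*Case 3: the terminal.* If $q\notin S$, then $\partial_bF\le-1$. If $q\in S$, the only critical point is $x^*$, a nondegenerate minimizer.

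*Case 4: a point of an open edge.* Use $(\tau,s\sqrt\gamma)$ as coordinates, so that $D$ does not depend on $\tau$. It suffices that the functions attaining the maximum at this point, for $r=0$, have $\tau$-derivatives of one strict sign.

If $u\in S$, the maximum is attained only by $k_u$ or, past the midpoint, by $k_v$. The derivatives are negative. If $u,v\notin S$, they are positive. If $u\notin S$ and $v\in S$, they are positive before the midpoint, and from the midpoint on only $k_v$ attains the maximum. This leaves the midpoint itself. Near it, $F=k_v(\tau)+\Lambda s^2-r_v$ is strictly concave in $\tau$, and so has no local minimizer. On the terminal edge, the derivatives are negative if $q\in S$ and positive otherwise.

Finitely many of these open neighborhoods cover $\Gamma$. They give a common bound on $r$, valid for all $S$.

*Completion.* For small $\beta>0$, the set $Q=\{D\le\beta\}$, taken within a fixed compact neighborhood of $\Gamma$, is a compact surface with smooth boundary. The gradient flow of $D$ deforms $Q$ into an arbitrarily small, contractible neighborhood of the tree. Hence $Q$ is contractible, and is a disc.

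Let $\theta:Q\to[0,1]$ be smooth, equal to 1 near $\Gamma$ and to 0 near $\partial Q$. Shrink the squares and neighborhoods above into $\{\theta=1\}$, and put

$$h_j=\frac{\theta k_j+\Lambda D}{\Lambda\beta},\qquad M=\frac{6L+8}{\Lambda\beta}.$$

Outside those neighborhoods, $\|\nabla D\|$ is bounded away from zero on $Q$. For large $\Lambda$, all the $h_j$ decrease strictly along $-\nabla D$ there, so no further local minimizers occur.

Finally, identify $Q$ with the closed unit disc by a diffeomorphism under which $D/\beta=\|x\|^2$ near the boundary, and extend each $h_j$ by $\|x\|^2$. Properties (i)–(iii) hold with a sufficiently small $\rho_0$. □

### AII. Bounded Derivatives in All Variables

The functions just constructed vary rapidly with $x$. A few more variables remove this feature.

**Theorem A1:** Let $d=\max\{2,\nu\}$ and $n\ge d+3$. The lower bound of Lemma 2.2 holds for problems with a fixed convex set $X$ in which all first and second partial derivatives of $f$ and $\phi$ are bounded by 1 on $X\times\Omega$.

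*Proof:* Add a variable $\xi\in[0,1]^d$. In the interior of this cube take disjoint closed balls $Y_1,\dots,Y_q$, with centers $\xi_v$ and the radius $\delta$ of Proposition 2.2. Let $\chi_v$ be a scaled copy of a fixed smooth, nonnegative, radially nonincreasing bump, supported in $Y_v$, with $\chi_v(\xi_v)=1$.

Choose disjoint compact neighborhoods $U'_v$ of the $U_v$ on which Proposition 2.3(i) still holds. There is a smooth map $\Phi:\mathbb R^2\to(0,1)^d$ such that $\Phi=\xi_v$ on $U_v$, and $\Phi(x)\in Y_v$ only if $x\in U'_v$. To obtain it, join a common base point to each $\xi_v$ by a path avoiding the other balls, and compose that path with a cutoff function supported in $U'_v$. With $\chi_0=0$, define

$$\hat h_j(x,\xi)=h_j(x)+\mu\|\xi-\Phi(x)\|^2+A\chi_j(\xi).$$

Take $\mu>0$ so small that $\nabla_x\hat h_v\ne0$ whenever $x\in U'_v$.

Let $(x,\xi)$ be a local minimizer of $\max_{j\in S}(\hat h_j-r_j)$, and suppose that $\xi\in Y_v$ with $v\in S$. If $\Phi(x)\in Y_v$, then $x\in U'_v$ and only $\hat h_v$ attains the maximum, which contradicts the choice of $\mu$. If $\Phi(x)\notin Y_v$, we can move $\xi$ closer to $\Phi(x)$ without moving it closer to $\xi_v$. We do so by rotating it about $\xi_v$ or, if it lies on the ray from $\xi_v$ to $\Phi(x)$, by moving it outward. This is also a contradiction.

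So $\xi$ lies outside these balls, and therefore $\xi=\Phi(x)$. Comparison with the nearby points $(x',\Phi(x'))$ shows that $x$ is a local minimizer as in Proposition 2.3(iii). If $x\in U_v$, then $\xi=\xi_v$, and $\hat h_v$ exceeds the other functions by more than $(A+M)/2$. Also $|\hat h_j-\hat h_0|\le A+M$ everywhere.

The proof of Lemma 2.2 now applies, with $\hat h_j$ and $A+M$ in (4). For large $A$, the derivatives of $f$ are bounded by 1. The first and second derivatives of (3) are then $O(\varepsilon/\delta^2)$, which is at most 1 if the constant $C$ in $\delta$ is large. □

## Appendix B

The examples above depend on $\varepsilon$. We now nest them to obtain a single problem with $n=3$. It satisfies Assumption 2.1, with $\Omega=\{0,1,\frac12,\frac13,\dots\}$, and has the following property.

*For every $m$ there are $\varepsilon,\rho>0$ such that no run with local minimizers and memory at most $m$ succeeds. In particular, a run with exact local minimizers, exact maximizers and bounded memory has no feasible accumulation point.*

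Let $G_k$ be a graph whose vertex $q_k$ requires more than $k+1$ pebbles. Denote the objects of Proposition 2.3 by $h^k_v$, $U^k_v$, $x^*_k$ and $\rho_k$. We construct nested closed sets $E_k$ and functions $H^k_v$ which, in suitable coordinates $y$ on a neighborhood of $E_k$, are

$$H^k_0=c_k+s_kh^k_0(y),\qquad H^k_v=c_k+s_kh^k_v(y)-\sigma_k\quad(v\ge1). \tag{B1}$$

Start with $E_1=\mathbb R^2$, $y=x$, $s_1=1$ and $c_1=\sigma_1=0$. Write $R_k=H^k_{q_k}$.

By the Morse lemma, $R_k=c_{k+1}+\|y'\|^2$ in coordinates $y'$ about $x^*_k$. Put $y=y'/\sqrt{s_{k+1}}$ and $E_{k+1}=\{\|y\|\le2\}$. For small $s_{k+1}$, this disc lies inside $E_k$ and misses the sets $U^k_v$, and on it $R_k$ exceeds the other functions of level $k$ by a positive margin. Define level $k+1$ by (B1) on $E_{k+1}$. Outside $E_{k+1}$, put $H^{k+1}_0=R_k$ and $H^{k+1}_v=R_k-\sigma_{k+1}$ for $v\ge1$.

The new functions differ from $R_k$ by $O(\sqrt{s_{k+1}})+\sigma_{k+1}$ in $C^1$ norm, with a constant that does not depend on $s_{k+1}$. Choose the positive numbers $s_2,\sigma_2,s_3,\sigma_3,\dots$ successively, so small that:

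- these differences are summable;
- $\sum_{i\ge k}\sigma_i\le s_k\rho_k/2$ for each $k$;
- on $E_{k+1}$, all functions of later levels exceed the $H^k_v$, $v<q_k$, by at least half of the margin above.

The functions $H^k_v$ with $0\le v<q_k$ form a sequence which converges in $C^1$. Index them by $1,\frac12,\frac13,\dots$, and index their limit, which we assign level $\infty$, by 0. Form the problem (4) from this family, with $h_0=H^1_0$ and with $M$ a bound on the differences from $h_0$.

Outside $E_{j+1}$, every member of level greater than $j$ is $R_j$ minus a constant. That constant is zero for $H^{j+1}_0$ and at least $\sigma_{j+1}$ for the others.

Fix $m\ge1$ and take $\rho$ small. Consider an iteration at which all stored constraints have level at most $m$. Let $k$ be the greatest level imposed, counting $H^1_0$. Let $(x,t)$ be the iterate, and let $j\le k$ be the greatest index with $x\in E_j$.

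Near $x$, functions of level below $j$ do not attain the maximum. Imposed functions of level above $j$ act as shifted copies of $R_j$. Proposition 2.3(iii) therefore applies at level $j$. Its first alternative would require both $j<k$ and $x\in E_{j+1}$, so it cannot occur. Thus $x\in U^j_v$, where $v$ is absent and its immediate predecessors are present.

At this point the largest member of the family is $H^j_v$ if $v<q_j$, and $H^{j+1}_0$ if $v=q_j$. It is not imposed, and it exceeds all other members by a positive margin depending only on $m$. For small $\varepsilon$ and $\rho$, the iteration is therefore unsuccessful, and Step 2 returns this member.

A constraint of level greater than $m$ can consequently be obtained only by pebbling $q_m$ in $G_m$. A run of memory at most $m$ cannot do this, so it never succeeds. □

## Conclusion

Small subproblems, such as those observed in [Ref. 1], cannot be guaranteed by improving the dropping test. If the subalgorithm returns global minimizers, keeping every constraint is optimal in the worst case, up to a constant factor. If it returns local minimizers, even complete foresight saves only a logarithmic factor. No failure of a constraint qualification is involved: the hard problems (4) are smooth minimax problems. Free access to saddle points removes the obstruction, and restores the number $n$ familiar from convex programming.

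Two questions remain open. First, Proposition 2.5 proves that a good run exists but gives no efficient way to find it. Second, our lower bounds remain valid when every stored constraint must be imposed, as in [Ref. 1], but two of our upper bounds use the freedom to take $B_i\ne S_i$. Without that freedom, we have determined the memory for local minimizers only to within a factor $\log N$, and we do not know whether bounded memory suffices with freely chosen F. John points.
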